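\documentclass[a4paper, 11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Matchgate states are not efficiently PAC-learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stabiliser states and matchgate (free-fermion) states are the two standard families of highly entangled states that a classical computer can simulate. Rocchetto (2018) proved that the first family is efficiently Probably Approximately Correct (PAC)-learnable under Pauli measurements and, following Aaronson (2007), asked about the second. Fitting a matchgate state to the data is known to be NP-hard, but whether predictions can be made by other means has remained open. Here we show that they cannot, assuming that sparse learning parity with noise is hard at low noise rates. The result holds for matchgate states of bond dimension two, for commuting Pauli measurements, and for exact training data in which every expected value is $\pm 0.99$. We also show that, at fixed accuracy, the signs are the only obstruction. The absolute values of Pauli expectations, and the outcome probabilities of matchgate measurements, can be learned to accuracy $\gamma$ in time $n^{O(\log(1/\gamma))}$. For the latter, this exponent is optimal under a standard conjecture on Goldreich's generator.
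\end{abstract}

\section{Introduction}

A description of a quantum system is useful to the extent that it predicts measurements that have not yet been made. Aaronson~\cite{aaronson} studied this task in the \textit{Probably Approximately Correct} (PAC) model. He showed that the expected values of $O(n)$ measurements of an $n$-qubit state, drawn from any distribution, contain enough information to predict most other measurements from that distribution. His theorem does not say how to extract the predictions in polynomial time.

Rocchetto~\cite{rocchetto} gave a polynomial-time learner for stabiliser states under Pauli measurements, built from the tools that simulate these states classically. He asked how far the link between simulation and learning extends, and named two test cases. The first, which he attributes to Aaronson, is the class of matchgate states~\cite{valiant,terhal,jozsa}. The second is the class of computationally tractable states~\cite{nest}. A simulable class that can run an arbitrary classical circuit is hard to learn for generic cryptographic reasons~\cite{aaronson,yoganathan}. Matchgate states, like stabiliser states, are governed by linear algebra, and that argument does not apply to them.

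The closest earlier result is due to Bittel, Mele, Eisert and Leone~\cite{bittel}, who proved that it is NP-hard to find a matchgate state that fits a training set. This rules out \textit{proper} learning, where the hypothesis must belong to the class. It does not rule out prediction: their instances use at most four Majorana operators at a time, and there are few enough such observables to learn them with a lookup table. They leave the \textit{improper} problem open, and also ask about other families of observables. Related hardness results concern different tasks. Gollakota and Liang~\cite{gollakota} consider stabiliser states with noisy data, and Nietner~\cite{nietner} considers learning free-fermion distributions from samples. When the learner can choose its measurements, free-fermion tomography is efficient~\cite{grewal}.

In this paper we answer the question about matchgate states in the negative, under a low-noise form of the sparse learning parity with noise (LPN) assumption. No polynomial-time learner, whatever its hypothesis, predicts Pauli expectations with a constant advantage over guessing (Theorem~\ref{th:main}). The hard states are tensor products of weighted W states, and so they are also computationally tractable and have bond dimension two. The training data are exact and take only the values $\pm\kappa$, for any fixed $\kappa<1$. At $\kappa=1$ the algorithm of~\cite{rocchetto} applies. We complement this with an unconditional algorithm. At any fixed accuracy it learns in polynomial time the absolute values of Pauli expectations and the outcome probabilities of matchgate measurements (Theorem~\ref{th:upper}). For the latter we prove a matching conditional lower bound on its exponent (Theorem~\ref{th:lower}).

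The hardness proof follows the cryptographic approach to learning lower bounds~\cite{kearns} and has two parts. The classical part says that a parity of equality tests can be pseudorandom. We take this idea from work on pseudorandom correlation functions~\cite{boyle,braun} and claim no novelty for it. The new part is an exact encoding of such parities in a matchgate state (Theorem~\ref{th:encode}). A W state can run a randomised equality test, but the error probability of the test then appears in the training data and leaks information about the secret. We construct further W states that cancel this error exactly.

Section~\ref{sec:model} sets up the learning model and states the assumption. Section~\ref{sec:match} reviews the matchgate formalism and introduces the hard states. Section~\ref{sec:hard} proves the hardness result, and Section~\ref{sec:learn} treats what can be learned. Section~\ref{sec:conc} lists some open problems.

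\section{Learning quantum states in the PAC model}
\label{sec:model}

We identify a two-outcome measurement with its first POVM element $E$. A Pauli operator $P$ corresponds to $E=(I+P)/2$, so that $\Tr(E\rho)$ and $\langle P\rangle=\Tr(P\rho)$ carry the same information. A \textit{$Z$-string} is an element of $\{I,Z\}^{\otimes n}$. We write $[k]=\{1,\dots,k\}$, and $[x=y]$ for the indicator of $x=y$.

\begin{definition}
Let $\mathcal V$ be a class of $n$-qubit states and $\mathcal M$ a class of measurements with descriptions of $\poly(n)$ bits. A learner receives a training set $T=\{(E_i,\Tr(E_i\rho))\}_{i\in[m]}$, with the $E_i$ drawn independently from a distribution $\mathcal D$ on $\mathcal M$, and returns a program $h$. It PAC-learns $\mathcal V$ with parameters $(\gamma,\varepsilon,\delta)$ if, for every $\rho\in\mathcal V$ and every $\mathcal D$, with probability at least $1-\delta$,
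$$
\Pr_{E\sim\mathcal D}\big[\,|h(E)-\Tr(E\rho)|>\gamma\,\big]\le\varepsilon .
$$
Its running time includes the time to read $T$ and to evaluate $h$.
\end{definition}

The hypothesis $h$ need not describe a quantum state. A lower bound in this model therefore also applies to any learner that returns a state whose expected values can be computed efficiently.

Such a lower bound needs a computational assumption, because if $\mathrm P=\mathrm{NP}$ one can search for a matchgate state that approximately fits $T$. We call two sequences of distributions \textit{indistinguishable} if the advantage of every randomised polynomial-time algorithm in telling them apart tends to zero.

\begin{assumption}[Low-noise sparse LPN]
\label{as:lpn}
For every rational $\beta\in(0,1)$ there is an efficiently computable sparsity $k(N)=N^{o(1)}$ for which the following holds. Let $A$ be a matrix over $\F_2$ with $N$ columns and $\lceil N^{1+\beta}\rceil$ independent, uniformly random rows of weight $k(N)$. Let $v$ and $u$ be uniformly random vectors, and let $e$ have independent entries, each equal to $1$ with probability $N^{\beta-1}$. Then $(A,Av+e)$ and $(A,u)$ are indistinguishable.
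\end{assumption}

Sparse LPN goes back to Alekhnovich~\cite{alekhnovich} and is widely used with inverse-polynomial noise~\cite{abw,dijl}. We need it for small $\beta$, that is, at the low end of this noise range. On the other hand, we need only slightly more than $N$ equations, we allow any sparsity up to $N^{o(1)}$, and we do not ask for negligible advantage. For $k\ge5$ the attacks known to us, including the one in~\cite{daojain}, take time $\exp(N^{\Omega(\beta)})$.

\section{Matchgate formalism}
\label{sec:match}

A \textit{matchgate} is a unitary on two adjacent qubits that preserves the even and odd parity subspaces and has the same determinant on both. A \textit{matchgate state} is the output of a circuit of matchgates on a computational basis state. These are the pure fermionic Gaussian states. The facts recalled below can be found in~\cite{jozsa,bravyi} and also hold for mixed Gaussian states.

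The Majorana operators are $c_{2j-1}=Z_1\cdots Z_{j-1}X_j$ and $c_{2j}=Z_1\cdots Z_{j-1}Y_j$, so that $Z_j=-ic_{2j-1}c_{2j}$. The \textit{covariance matrix} of $\rho$ is the real antisymmetric matrix with entries $\Gamma_{ab}=-i\Tr(c_ac_b\rho)$ for $a\ne b$. Its operator norm is at most $1$. Every Pauli operator $P$ equals $\prod_{a\in S}c_a$ up to a phase, for an efficiently computable set $S\subseteq[2n]$. For a Gaussian state, Wick's theorem gives
\begin{equation}
\label{eq:wick}
\langle P\rangle^2=\det\Gamma_S ,
\end{equation}
where $\Gamma_S$ is the principal submatrix on $S$.

A \textit{matchgate measurement} applies a matchgate circuit and accepts if $r$ chosen qubits show a chosen bit string, for any $r\le n$. It is described by a real $2r\times 2n$ matrix $O$ with orthonormal rows, which we take to have rational entries. With $\tilde c_a=\sum_bO_{ab}c_b$ the accepting projector is $E_O=\prod_{j=1}^r(I-i\tilde c_{2j-1}\tilde c_{2j})/2$. Expanding the product and applying Wick's theorem gives
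\begin{equation}
\label{eq:proj}
\Tr(E_O\rho)=\Pf\Big(\frac{J+O\Gamma O^{\mathsf T}}2\Big),\qquad J=\bigoplus_{j=1}^r\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\end{equation}

For a probability vector $\mu$ on $[w]$, the \textit{weighted W state} on $w$ qubits is
$$
\ket{W_\mu}=\sum_{\omega\in[w]}\sqrt{\mu(\omega)}\,X_\omega\ket{0\cdots0}.
$$
A \textit{W-product state} is a tensor product of such states on consecutive blocks of qubits. For $\sigma\in\{\pm1\}^w$ let $Z(\sigma)$ be the $Z$-string with a $Z$ wherever $\sigma(\omega)=-1$.

\begin{lemma}
\label{lem:w}
A W-product state $\ket\psi=\bigotimes_i\ket{W_{\mu_i}}$ is a matchgate state and a matrix product state of bond dimension at most two. Moreover,
\begin{equation}
\label{eq:w}
\bra\psi\bigotimes_iZ(\sigma_i)\ket\psi=\prod_i\sum_\omega\mu_i(\omega)\sigma_i(\omega).
\end{equation}
\end{lemma}

\begin{proof}
A gate that fixes $\ket{00}$ and $\ket{11}$ and rotates the span of $\ket{01}$ and $\ket{10}$ is a matchgate. Applying such gates to the pairs $(1,2),(2,3),\dots$ of $\ket{10\cdots0}$ produces any $\ket{W_\mu}$. A cut of the line divides at most one block. The excitation of that block is on one of the two sides, so the Schmidt rank is at most two. Finally, $X_\omega\ket{0\cdots0}$ is an eigenvector of $Z(\sigma)$ with eigenvalue $\sigma(\omega)$, which gives Eq.~\ref{eq:w}.
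\end{proof}

Given the weights, one can compute amplitudes and sample outcomes block by block. W-product states are thus computationally tractable in the sense of~\cite{nest}.

\section{Hardness of learning matchgate states}
\label{sec:hard}

We consider a restricted learning task, in which every measurement is a $Z$-string and the absolute value of every label is known in advance. The learner has only to predict a sign.

\begin{theorem}[Matchgate states are not efficiently PAC-learnable]
\label{th:main}
Suppose that Assumption~\ref{as:lpn} holds, and fix a rational $\kappa\in(0,1)$ and $\alpha>0$. For every polynomial-time learner and infinitely many $n$, there are an $n$-qubit W-product state and a distribution $\mathcal D$ over $Z$-strings such that:
\begin{enumerate}
\item $\langle P\rangle\in\{\kappa,-\kappa\}$ for every $P$ in the support of $\mathcal D$;
\item given an exact training set, the learner predicts the sign of $\langle P\rangle$ for a new $P\sim\mathcal D$ with probability less than $1/2+\alpha$.
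\end{enumerate}
The probability is over the training set, the new measurement and the randomness of the learner.
\end{theorem}

Taking $\kappa>2\gamma$ shows that matchgate states cannot be PAC-learned under Pauli measurements in polynomial time, for any fixed parameters with $\gamma<1/2$ and $(1-\varepsilon)(1-\delta)>1/2$. The main step of the proof is the following unconditional statement.

\begin{theorem}[Exact encoding of equality tests]
\label{th:encode}
There is a constant $C$ with the following property. Let $d\ge1$, let $q\ge16d^2$ be a power of two, and let $\Sigma$ be the set of the $q^{2^d}$ multilinear polynomials in $d$ variables over $\F_q$. Let $1\le B\le q$ and $0\le\kappa\le1-1/q$. For some $n$ with $q^d\le n\le q^{Cd^3}$ there are $n$-qubit $Z$-strings $P_{\mathbf x}$ and W-product states $\ket{\psi_{\mathbf y}}$ such that, for all $\mathbf x,\mathbf y\in\Sigma^B$,
\begin{equation}
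\label{eq:encode}
\bra{\psi_{\mathbf y}}P_{\mathbf x}\ket{\psi_{\mathbf y}}=\kappa\prod_{b=1}^B(-1)^{[x_b=y_b]} .
\end{equation}
The string $P_{\mathbf x}$ can be computed from $\mathbf x$ in time $\poly(n)$.
\end{theorem}

For large $d$, the number of qubits is an arbitrarily small power of $|\Sigma|$. A single W state cannot achieve this even for $B=1$. By Eq.~\ref{eq:w} its expected values form a matrix of rank at most $n$, whereas $(-1)^{[x=y]}$ has rank at least $|\Sigma|-1$.

We prove Theorem~\ref{th:encode} in two steps. First, we build a W state whose expected value $s$ has the right sign, and a second one whose expected value is exactly $K(1-s^2)$ for a very large $K$. Second, we use this magnified copy of the error to build a product of W states with expected value proportional to $1/|s|$. The magnification is what keeps the constant of proportionality close to $1$. We then derive Theorem~\ref{th:main}.

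Say that a function $g:\Sigma\times\Sigma\to[-1,1]$ has \textit{width} $w$ if
$$
g(x,y)=\sum_{\omega\in[w]}\mu_y(\omega)\sigma_x(\omega)
$$
for some probability vectors $\mu_y$ and sign vectors $\sigma_x\in\{\pm1\}^w$. In words, a random message $\omega$ is produced from $y$, a sign is computed from $\omega$ and $x$, and $g$ is the mean of that sign. We can always increase $w$ by adding unused messages. By Eq.~\ref{eq:w}, a product of functions of widths $w_1,w_2,\dots$ is the expected value of a $Z$-string that depends only on $x$, in a W-product state on $\sum_iw_i$ qubits that depends only on $y$.

\begin{lemma}
\label{lem:closure}
Let $g$ have width $w\ge8$. Then $(3g-g^3)/2$ has width $w^4$. So does $\sum_{i=0}^3\lambda_ig^i$ for any real coefficients with $\sum_i|\lambda_i|\le1$, with sign vectors that do not depend on the coefficients.
\end{lemma}

\begin{proof}
Draw $\omega_1,\omega_2,\omega_3$ independently from $\mu_y$. The majority of the three signs $\sigma_x(\omega_l)$ has mean $(3g-g^3)/2$. For the second claim, add to the message an independent pair $(i,\epsilon)\in\{0,1,2,3\}\times\{\pm1\}$ with $\Pr(i,+1)-\Pr(i,-1)=\lambda_i$. Such a distribution exists because $\sum_i|\lambda_i|\le1$. The sign $\epsilon\prod_{l\le i}\sigma_x(\omega_l)$ has the required mean, and there are $8w^3\le w^4$ messages.
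\end{proof}

The next lemma starts from the usual polynomial fingerprint for equality. To magnify its error we restrict to a random line, as is done in low-degree testing~\cite{rubinfeld}.

\begin{lemma}
\label{lem:line}
Let $d,q,\Sigma$ be as in Theorem~\ref{th:encode}. There are functions $s$ and $\tau$ of width $q^{48(d+3)^3}$ and a number $K\ge q^{d+3}$ such that:
\begin{enumerate}
\item $s(x,x)=-1$, and $s(x,y)>0$ whenever $x\ne y$;
\item $s$ takes at most $q^d+1$ values;
\item $\tau=K(1-s^2)$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t(x,y)$ be the fraction of points $u\in\F_q^d$ with $x(u)=y(u)$, and set $s_0=1-2t$. This function has width $q^{d+1}$: the message is $(u,y(u))$ for a uniform $u$, and the sign is $-1$ if the value received equals $x(u)$. We have $t(x,x)=1$, and $t(x,y)\le d/q<1/2$ for $x\neq y$ by the Schwartz--Zippel lemma. Hence $s_0$ has properties 1 and 2.

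To define $\tau_0$, draw $u,v\in\F_q^d$ and $\theta\in[2d(q-1)]$ uniformly and independently. The message is $(u,v,\theta,p)$, where $p(\xi)=y(u+\xi v)$ is a univariate polynomial of degree at most $d$. There are at most $q^{2d}\cdot2dq\cdot q^{d+1}\le q^{3d+3}$ messages. Given $x$ and a message, let
$$
R=\big|\{\xi\in\F_q:\ x(u+\xi v)=p(\xi)\}\big| .
$$
Two polynomials of degree at most $d$ agree either everywhere or in at most $d$ points. In both cases $0\le R(q-R)\le d(q-1)$. Let the sign be $+1$ if $\theta\le d(q-1)+R(q-R)$, and $-1$ otherwise. Its mean over $\theta$ is $R(q-R)/(d(q-1))$.

The number $R(q-R)$ counts the ordered pairs $(\xi,\xi')$ with agreement at $\xi$ and disagreement at $\xi'$. For $\xi\ne\xi'$ the points $u+\xi v$ and $u+\xi'v$ are uniform and independent, so the mean of $R(q-R)$ is $q(q-1)t(1-t)$. The mean of the sign is therefore
$$
\tau_0=\frac qd\,t(1-t)=K_0(1-s_0^2),\qquad K_0=\frac q{4d}\ge\sqrt q .
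$$

We now increase the magnification by setting
$$
s_{j+1}=\frac{3s_j-s_j^3}2,\qquad \tau_{j+1}=\frac34\tau_j^2+\frac1{4K_j}\tau_j^3,\qquad K_{j+1}=K_j^2 .
$$
The first map fixes $-1$ and preserves signs on $[-1,1]$, so properties 1 and 2 persist. If $z=1-s_j^2$, then
$$
1-s_{j+1}^2=1-\frac{(1-z)(2+z)^2}4=\frac{3z^2+z^3}4 ,
$$
so property 3 persists as well. By Lemma~\ref{lem:closure}, $s_j$ and $\tau_j$ have width $q^{(3d+3)4^j}$. Stop at the least $j$ with $2^j\ge2(d+3)$. Then $K_j\ge q^{d+3}$ and $4^j<16(d+3)^2$.
\end{proof}

It remains to express $1/|s|$ as a product. Since $s$ takes few values, interpolation suffices, provided that we control the roots of the interpolating polynomial.

\begin{lemma}
\label{lem:interp}
Let $z_0=0,z_1,\dots,z_D$ be distinct points of $[0,1/16]$. There are real numbers $a_i,b_i$ with $|a_i|\le8$ and $|b_i|\le16$ such that, at each of these points,
$$
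\prod_{i=1}^D(1+a_iz+b_iz^2)=(1-z)^{-1/2}.
$$
\end{lemma}

\begin{proof}
Write the polynomial that interpolates $(1-z)^{-1/2}$ in Newton form,
$$
Q(z)=1+\sum_{k=1}^DQ_k\prod_{i=0}^{k-1}(z-z_i).
$$
By the mean value theorem for divided differences, $Q_k=\binom{2k}k4^{-k}(1-\xi_k)^{-k-1/2}$ for some $\xi_k\in[0,1/16]$. As $\binom{2k}k4^{-k}\le1/2$, this gives $|Q_k|\le(16/15)^k$. For complex $z$ with $|z|\le1/4$ we have $|z-z_i|\le5/16$, and so $|Q(z)-1|\le\sum_{k\ge1}3^{-k}=1/2$.

Thus $Q$ has no root in this disc, and $Q(z)=\prod_i(1-\nu_iz)$ with all $|\nu_i|<4$. Keep the real factors and multiply the others in conjugate pairs. This gives at most $D$ factors of the required form, which we pad with factors equal to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:encode}]
Take $s,\tau,K$ from Lemma~\ref{lem:line} and let $w=q^{48(d+3)^3}$. The function $z=1-s^2=\tau/K$ takes the value $0$ and at most $q^d$ other values, all in $[0,1/K]\subseteq[0,1/16]$. Apply Lemma~\ref{lem:interp} to these values, pad the product to exactly $D=q^d$ factors, and define
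$$
g_i=\frac{1+(a_i/K)\,\tau+(b_i/K^2)\,\tau^2}{1+9/K},\qquad i\in[D].
$$
Since $K\ge16$, the absolute values of the coefficients of $g_i$ sum to at most $1$. By Lemma~\ref{lem:closure}, $g_i$ has width $w^4$. With $\kappa_0=(1+9/K)^{-D}$ we obtain
$$
s\prod_{i=1}^Dg_i=\kappa_0\,\frac{s}{\sqrt{1-z}}=\kappa_0\,\frac s{|s|}=\kappa_0\,(-1)^{[x=y]} .
$$
Take one copy of this construction for each $b\in[B]$. The absolute value of the product is
$$
\kappa_0^B\ge1-\frac{9DB}K\ge1-\frac9{q^2}\ge1-\frac1q\ge\kappa .
$$
A last constant factor $\kappa/\kappa_0^B$, which has width $2$, gives Eq.~\ref{eq:encode} on $n=B(D+1)w^4+2=q^{O(d^3)}$ qubits. Every entry of every sign vector is given by the explicit rules above and can be computed in time $\poly(n)$. The coefficients $a_i,b_i$ affect only the amplitudes of the state, and are not needed to compute $P_{\mathbf x}$.
\end{proof}

We turn to the classical part. The next lemma composes sparse LPN with itself, in the manner of~\cite{braun}. We include a proof for the parameters that we need.

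\begin{lemma}
\label{lem:prg}
Suppose that Assumption~\ref{as:lpn} holds and fix a rational $\beta\in(0,1)$. In time $\poly(N)$ one can sample $H\in\F_2^{M\times M'}$ and $e\in\F_2^{M'}$, with $M\ge N$ and $M'=O(M)$, such that:
\begin{enumerate}
\item $(H,He)$ is indistinguishable from $(H,u)$, where $u$ is uniform;
\item for large $N$, every row of $H$ has weight at most $M^{3\beta}$;
\item with probability $1-o(1)$, the weight of $e$ is at most $M^{3\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a constant $L$ with $(1+\beta)^L\ge1/\beta$. Let $N_0=N$, $N_i=\lceil N_{i-1}^{1+\beta}\rceil$ and $M=N_L$, so that $N\le M^\beta$. Let $v_0=e_0$ be uniform in $\F_2^N$. For $i\in[L]$, draw $A_i$ and $e_i$ as in Assumption~\ref{as:lpn} in dimension $N_{i-1}$, and set $v_i=A_iv_{i-1}+e_i$. Then $v_L=He$, where
$$
H=\big[\,A_L\cdots A_1\ \big|\ A_L\cdots A_2\ \big|\ \cdots\ \big|\ A_L\ \big|\ I\,\big],\qquad e=(e_0,\dots,e_L).
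$$
In hybrid $i$, replace $v_i$ by a uniform vector and compute the later vectors as before. An algorithm that separates hybrids $i-1$ and $i$ breaks Assumption~\ref{as:lpn} in dimension $N_{i-1}$: use the challenge as $(A_i,v_i)$ and sample everything else. There are a constant number of hybrids, which proves the first claim.

The rows of $H$ have weight at most $(L+1)\prod_{i<L}k(N_i)=M^{o(1)}$. The expected weight of $e$ is at most $N+\sum_{i=1}^LN_iN_{i-1}^{\beta-1}=O(M^{2\beta})$, and Markov's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that, for all large $n$, a learner runs in time $n^a$ and succeeds with probability at least $1/2+\alpha$ on every instance that satisfies item 1. Choose a constant $d$ with $7aCd^32^{-d}\le1/2$, and apply Lemma~\ref{lem:prg} with $\beta=2^{-d}$. Let $\ell=\lceil M^{3\beta}\rceil$ and $B=\ell^2$, and let $q$ be the least power of two with $q\ge B$. For large $N$ we have $M^{6\beta}\le q\le M^{7\beta}$, and the hypotheses of Theorem~\ref{th:encode} hold. Moreover,
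$$
|\Sigma|=q^{2^d}\ge M^6\ge M'+2,\qquad n^a\le M^{7\beta aCd^3}\le\sqrt M .
$$

Identify the columns of $H$, and two further symbols $\star$ and $\diamond$, with distinct elements of $\Sigma$. List the support of row $j$ of $H$ as $\xi_1,\dots,\xi_\ell$, padding with $\star$. If $e$ has weight at most $\ell$, list its support as $\eta_1,\dots,\eta_\ell$, padding with $\diamond$. Define $\mathbf x^{j},\mathbf y\in\Sigma^{B}$ by $x^j_{(b,b')}=\xi_b$ and $y_{(b,b')}=\eta_{b'}$. The number of equal coordinates is the size of the intersection of the two supports. Writing $P_j=P_{\mathbf x^j}$, we obtain
\begin{equation}
\label{eq:labels}
\bra{\psi_{\mathbf y}}P_j\ket{\psi_{\mathbf y}}=\kappa\,(-1)^{(He)_j}\qquad\text{for all }j\in[M].
\end{equation}
The strings $P_j$ can be computed from $H$ alone.

Given a pair $(H,v)$, run the learner for at most $n^a$ steps on examples $(P_j,\kappa(-1)^{v_j})$ with independent uniform indices $j$. Draw one more index $j^*$, and accept if the sign predicted for $P_{j^*}$ is $(-1)^{v_{j^*}}$. This test takes polynomial time.

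If $v=He$ and $e$ has weight at most $\ell$, then by Eq.~\ref{eq:labels} the examples form an exact training set for $\ket{\psi_{\mathbf y}}$. The test therefore accepts $(H,He)$ with probability at least $1/2+\alpha-o(1)$. If $v$ is uniform, then $v_{j^*}$ is independent of the prediction unless $j^*$ is one of the at most $\sqrt M$ training indices. The test then accepts with probability at most $1/2+M^{-1/2}$. This contradicts Lemma~\ref{lem:prg}.
\end{proof}

The same proof excludes quantum learners with a classical training set, if Assumption~\ref{as:lpn} holds against quantum algorithms. Access to the state itself is very different. Measuring one copy in the computational basis gives a bit string that predicts the sign of each $P$ in the support of $\mathcal D$ with probability $(1+\kappa)/2$. For an efficient learner, this single outcome is worth more than polynomially many exact expected values.

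Theorem~\ref{th:encode} also gives a stronger bound from a different assumption. The weak pseudorandom function of Boyle et al.~\cite{boyle}, which is conjectured to have subexponential security, is a parity of $\poly(\lambda)$ equality tests. Each test compares at most $\lambda$ input bits with a string determined by the key, where $\lambda$ is the security parameter. With $d=\lceil\log_2\lambda\rceil$ and $q=\poly(\lambda)$, Theorem~\ref{th:encode} encodes this function on $n=2^{O(\log^4\lambda)}$ qubits. A learner that runs in time quasi-polynomial in $n$ would predict it in time quasi-polynomial in $\lambda$. Under their conjecture, the conclusion of Theorem~\ref{th:main} therefore extends to quasi-polynomial-time learners.

\section{Learning magnitudes and outcome probabilities}
\label{sec:learn}

In Theorem~\ref{th:main} all the difficulty lies in the signs. We now show that at fixed accuracy this is unavoidable. The same algorithm learns the outcome probabilities of matchgate measurements, where there is no sign to predict.

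\begin{theorem}
\label{th:upper}
Let $\rho$ be an unknown fermionic Gaussian state, pure or mixed. Let $g$ be either the function $P\mapsto|\Tr(P\rho)|$ on Pauli operators or the function $E\mapsto\Tr(E\rho)$ on matchgate measurements. For $\gamma,\varepsilon,\delta\le1/2$, the function $g$ can be PAC-learned under every distribution in time
$$
n^{O(\log(1/\gamma))}\,\poly\big(1/\varepsilon,\log(1/\delta)\big).
$$
This remains true if every label has an arbitrary error of size at most $\gamma^4/256$.
\end{theorem}

The idea is that $g^4$ is a determinant, and that this determinant is uniformly close to a rational function whose degree does not depend on $n$. A rational function can be fitted by linear programming. Rational approximation was used in a similar way to learn intersections of halfspaces in~\cite{kos}. Below, $e_j(A)$ is the sum of the $j\times j$ principal minors of $A$, with $e_0=1$.

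\begin{lemma}
\label{lem:rational}
Let $0<\theta<1$ and $k=\lceil8\ln(1/\theta)\rceil$. For a real symmetric matrix $0\preceq A\preceq I$ of any size, let
$$
U=\sum_{j<k}(-1)^je_j(A),\qquad V=1+\frac{(\Tr A)^k}{\theta\,k!}.
$$
Then $|U-V\det(I-A)|\le2\theta V$.
\end{lemma}

\begin{proof}
Let $t=\Tr A$ and $\Delta=\det(I-A)$. View the eigenvalues of $A$ as the probabilities of independent events. Then $\Delta\le e^{-t}$ is the probability that none of them occurs, and the Bonferroni inequalities give
$$
|U-\Delta|\le e_k(A)\le t^k/k!\le\theta V .
$$
It remains to show that $\Delta(V-1)\le\theta V$. If $t\ge\ln(1/\theta)$, this follows from $\Delta\le\theta$. Otherwise $V-1\le(et/k)^k/\theta\le(e/8)^k/\theta\le e^{-k}/\theta\le\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We first encode each measurement by a vector $v$ of $O(n^2)$ numbers, in such a way that $g^2=\det G$ for a real $2n\times2n$ matrix $G$ with $\|G\|\le1$ whose entries are polynomials of degree at most two in $v$. For a Pauli operator, $v$ is the indicator vector of the set $S$ in Eq.~\ref{eq:wick}, and $G=\Pi\Gamma\Pi+I-\Pi$ with $\Pi=\mathrm{diag}(v)$. For a matchgate measurement, $v$ lists the entries of $O$, padded with zero rows, together with the indicators of $j\le r$ for $j\in[n]$. By Eq.~\ref{eq:proj} we can take $G=\frac12(J+O\Gamma O^{\mathsf T})\oplus I$.

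In both cases $A=I-G^{\mathsf T}G$ satisfies $0\preceq A\preceq I$ and $g^4=\det(I-A)$. Set $\theta=\gamma^4/64$. The quantities $U$ and $V$ of Lemma~\ref{lem:rational} are polynomials in $v$ of degree at most $4k$. There are $F=n^{O(\log(1/\gamma))}$ monomials of at most this degree. The learner is Algorithm~\ref{algo:learn}.

\begin{algorithm}[H]
\caption{Learning and predictions}
\label{algo:learn}
\textbf{Input:} training set $\{(v_i,y_i)\}_{i\in[m]}$ with labels clipped to $[0,1]$, new measurement $v$\\
\textbf{Output:} prediction of $g(v)$
\begin{algorithmic}[1]
\State by linear programming, find polynomials $\hat U,\hat V$ of degree at most $4k$ such that
\Statex \qquad $\hat V(v_i)\ge1$ and $|\hat U(v_i)-y_i^4\hat V(v_i)|\le3\theta\hat V(v_i)$ for all $i\in[m]$
\If{$\hat V(v)\ge1$}
\State clip $\hat U(v)/\hat V(v)$ to $[0,1]$ and return its fourth root to precision $\gamma/2$
\Else
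\State return $0$
\EndIf
\end{algorithmic}
\end{algorithm}

A label error of at most $\theta/4$ gives $|y_i^4-g(v_i)^4|\le\theta$. The program is therefore feasible by Lemma~\ref{lem:rational}, and at every training point each of its solutions satisfies
\begin{equation}
\label{eq:good}
\hat V(v)\ge1,\qquad|\hat U(v)-g(v)^4\hat V(v)|\le4\theta\hat V(v).
\end{equation}
Let $\phi(v)\in\mathbb R^F$ be the vector of monomials. For fixed $\rho$, Eq.~\ref{eq:good} says that $(\phi(v),g(v)^4\phi(v))$ lies in an intersection of three halfspaces. As $\hat U$ and $\hat V$ vary, the resulting sets of measurements form a family of VC dimension $O(F)$. By~\cite{blumer}, a sample of size $m=O((F\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ ensures that, with probability at least $1-\delta$, every set in the family that contains the sample has measure at least $1-\varepsilon$.

Wherever Eq.~\ref{eq:good} holds, the clipped ratio is within $4\theta=(\gamma/2)^4$ of $g^4$. Since $|a^{1/4}-b^{1/4}|\le|a-b|^{1/4}$ for $a,b\ge0$, the prediction is within $\gamma$ of $g$. The program has $2F$ variables and $3m$ constraints, which gives the running time.
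\end{proof}

The proof also shows that the bond dimension in Theorem~\ref{th:main} cannot be lowered. For a product state, $\langle P\rangle^2$ is the determinant of a diagonal contraction whose entries are linear in the $4n$ indicators that specify the factors of $P$. Algorithm~\ref{algo:learn} therefore learns $|\langle P\rangle|$. Where $\langle P\rangle\ne0$, its sign is a parity of the same indicators and can be learned by Gaussian elimination. At fixed accuracy, states of bond dimension one are thus learnable in polynomial time. (Yoganathan~\cite{yoganathan} studies states of low Schmidt rank across \textit{every} bipartition, a condition that our hard states do not meet.)

Finally, we show that the exponent in Theorem~\ref{th:upper} has the right order for matchgate measurements. We use Goldreich's generator~\cite{goldreich} with the predicate proposed by Applebaum and Lovett~\cite{lovett}. Daniely and Vardi~\cite{daniely} derived many classical learning lower bounds from assumptions of this kind. For odd $k$, a string $z\in\{\pm1\}^N$ and a tuple $\mathbf i$ of $2k$ distinct indices, let
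$$
f_z(\mathbf i)=z_{i_1}\cdots z_{i_k}\,\sgn(z_{i_{k+1}}+\dots+z_{i_{2k}}).
$$

\begin{assumption}
\label{as:goldreich}
There is a constant $c>0$ such that, for every sufficiently large odd $k$ and uniform $z$, a list of $\lfloor N^{ck}\rfloor$ independent uniform tuples labelled by $f_z$ is indistinguishable from the same list with uniform labels.
\end{assumption}

\begin{theorem}
\label{th:lower}
Under Assumption~\ref{as:goldreich} there is a constant $c'>0$ such that, for every sufficiently small fixed $\gamma$, matchgate states cannot be PAC-learned under matchgate measurements with parameters $(\gamma,1/10,1/10)$ in time $n^{c'\log(1/\gamma)}$.
\end{theorem}

\begin{proof}
We first write $f_z$ as a product of averages. Let $h_j=2j-k$ for $0\le j\le k$, let $\Omega(h)=\prod_j(h-h_j)$, and let $p$ be the polynomial of degree at most $k$ with $p(h_j)=\sgn h_j$. The nodes are odd, so at every even integer $h$ Lagrange's formula gives
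$$
\Big|\frac{p(h)}{\Omega(h)}\Big|\le\sum_{j=0}^k\frac1{|\Omega'(h_j)|}=\sum_{j=0}^k\frac1{2^k\,j!\,(k-j)!}=\frac1{k!}.
$$
Hence the monic polynomial $\Omega+k!\,p/2$ alternates in sign, as $\Omega$ does, along the $k+2$ even integers from $-k-1$ to $k+1$. It has $k+1$ real roots $\zeta_j$ with $|\zeta_j|<k+1$, and $\prod_j(h-\zeta_j)=k!\,\sgn(h)/2$ at every node.

Let $b$ be the least power of four with $b\ge2k+1$. The first qubit of a two-qubit W state can have any value of $\langle Z\rangle$ in $[-1,1]$; we call it a \textit{data qubit}. Take a product of such states whose data qubits hold $k+2$ copies of $z$ and, for each $j$, $b-k$ copies of $-\zeta_j/(b-k)$. For fixed $k$ this state has $n=O(N)$ qubits.

Given $\mathbf i$, form $r=2k+1$ disjoint sets $S_1,\dots,S_r$ of data qubits. The first $k$ are singletons that hold $z_{i_1},\dots,z_{i_k}$. Each of the others contains $z_{i_{k+1}},\dots,z_{i_{2k}}$ from its own copy of $z$, together with the $b-k$ qubits that belong to one root $\zeta_j$. The average of $\langle Z\rangle$ over such a set is $(h-\zeta_j)/b$, where $h=z_{i_{k+1}}+\dots+z_{i_{2k}}$. If $\ell_j$ denotes the average over $S_j$, then
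$$
\prod_{j=1}^r\ell_j=\Lambda f_z(\mathbf i),\qquad\Lambda=\frac{k!}{2b^{k+1}}\ge2^{-O(k)}.
$$
With indices modulo $r$, define a matchgate measurement by
$$
\tilde c_{2j-1}=|S_j|^{-1/2}\sum_{a\in S_j}c_{2a-1},\qquad\tilde c_{2j}=|S_{j+1}|^{-1/2}\sum_{a\in S_{j+1}}c_{2a}.
$$
Its matrix $O$ is rational, has orthonormal rows, and does not depend on $z$. Each W state has a definite parity, so $\Gamma$ has no entries between different data qubits. It follows that $O\Gamma O^{\mathsf T}$ only couples odd indices to even ones, through the cyclic $r\times r$ matrix $R$ with entries $R_{j,j-1}=\ell_j$. As $r$ is odd, Eq.~\ref{eq:proj} becomes
$$
\Tr(E_O\rho)=2^{-r}\det(I+R)=2^{-r}\big(1+\Lambda f_z(\mathbf i)\big).
$$

Labelled tuples can thus be turned into exact training examples. For small $\gamma$, choose an odd $k=\Theta(\log(1/\gamma))$ with $\gamma<2^{-r}\Lambda$. A learner then predicts $f_z$ on a new tuple with probability at least $0.81$. If it runs in time $n^{ck/2}$, it uses fewer than $\lfloor N^{ck}\rfloor$ examples for large $N$. A uniform label can be predicted only with probability $1/2$, so this contradicts Assumption~\ref{as:goldreich}.
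\end{proof}

\section{Conclusion}
\label{sec:conc}

Stabiliser states and matchgate states can both be simulated efficiently, and both admit efficient tomography. Under a sparse LPN assumption, we have shown that only the first class can be efficiently PAC-learned from Pauli measurements. The separation holds for arbitrary hypotheses, exact data and nearly deterministic measurements, and it already appears at bond dimension two. At fixed accuracy it is caused entirely by the signs of the expected values: their magnitudes, like the outcome probabilities of matchgate measurements, can be learned in polynomial time.

Several questions remain. Our assumption involves sparse equations and low noise, and we do not know whether Theorem~\ref{th:main} follows from LPN with dense equations and constant noise. The exact encoding of an equality test on $\lambda$ bits uses a number of qubits that is quasi-polynomial in $\lambda$. A polynomial-size encoding would give a lower bound of $2^{n^{\Omega(1)}}$ under the conjecture of~\cite{boyle}. Finally, the hard distribution over measurements is carefully designed. It would be useful to know for which physically motivated distributions the signs can also be learned.

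\end{document}
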